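# Short Proofs of the Heuristic and Linear Programming Bounds for Two-level Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper simplifies the analysis of the Two-level Network Design problem due to Balakrishnan, Magnanti and Mirchandani. Their main theorem assumes proportional primary and secondary costs, and concerns the cheaper of two designs, one built from a minimum spanning tree and the other from a ρ-approximate Steiner tree. It bounds the performance ratio by 4/(4−ρ) if ρ < 2, and by ρ if ρ ≥ 2. We obtain both bounds by multiplying two elementary inequalities. The product eliminates the cost ratio, so the two heuristics need not be balanced against each other. One family of examples shows that the bounds are tight for every ρ ≥ 1 if the subroutine may return any ρ-approximate tree. For nonnegative costs, we also give a short proof, without flow rerouting, that the directed and enhanced undirected formulations have the same linear programming value.

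**Keywords:** Network design, Steiner trees, worst-case analysis, linear programming relaxations

## 1. Introduction

The **Two-level Network Design (TLND)** problem asks for a cheapest spanning tree in which certain *primary* nodes are joined by high grade facilities. The other nodes may be attached by cheaper *secondary* facilities. For instance, a telephone network might need fiber between its switching centers but only copper to households.

Balakrishnan, Magnanti and Mirchandani [1991], whom we cite as BMM, proposed a *composite heuristic* that keeps the cheaper of a spanning tree design and a Steiner tree design. Their main result (Theorem 2 below) assumes that every primary cost is the same multiple $r$ of the corresponding secondary cost. If the Steiner tree subroutine has performance ratio $\rho$, then the composite heuristic has ratio at most $4/(4-\rho)$ for $\rho<2$, and at most $\rho$ for $\rho\ge2$. The same authors published a journal version [1994] and extended the analysis to overlay optimization problems [1996].

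The earlier arguments known to us *balance* the two heuristics. BMM derive a lower bound from a relaxation and express both performance ratios in terms of $r$ and the optimal Steiner tree cost $s$. They show that one ratio increases with $s$ while the other decreases, locate the crossing point, and maximize the resulting rational function over $r$.

Later work treats models in which the lower level need not span all nodes. Xue, Lin and Du [2001] obtain the ratio $4\rho/3$ in the Euclidean plane. Ahmed et al. [2018] give a very short proof of that ratio in graphs, using a convex combination of the two heuristic estimates. Their argument covers only $r=2$, and $4\rho/3$ exceeds the BMM bound whenever $\rho>1$. As we recall it, the two-rate analysis of Karpinski et al. [2005] handles general ratios by choosing weights that depend on the ratio and then maximizing over it. We have made detailed comparisons only with BMM and Ahmed et al.

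Our proof starts from essentially the same two estimates as BMM, but has no balancing step. Scale the heuristic cost to 1. The optimal value is $\beta+(1-1/r)\,\alpha$, where $\beta$ is the secondary cost of the optimal tree and $\alpha$ is the primary cost of its primary subtree. Each heuristic shows that one of the factors $1-1/r$ and $\alpha$ is at least $1-\beta$. Hence the optimal value is at least
$$\beta+(1-\beta)^2/\rho ,$$
and completing the square gives the theorem. No relaxation, monotonicity argument, crossing point, choice of weights, or maximization over $r$ is needed.

The rest of the paper keeps the theorem numbers of BMM. Section 2 fixes the notation. Section 3 proves their linear programming equivalence, replacing a rerouting procedure by one cut inequality. Section 4, which is independent of Section 3, proves the main theorem, shows that it is tight, and treats nonproportional costs. Section 5 concludes. All three theorems are due to BMM; the contribution here lies in the proofs.

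## 2. Modeling the TLND Problem

Let $G=(N,E)$ be a connected undirected graph in which each node is primary or secondary. Node 1 is primary and serves as the root. Edge $\{i,j\}$ has primary cost $a_{ij}$ and secondary cost $b_{ij}$, where $a_{ij}\ge b_{ij}\ge0$. Its *incremental cost* is $e_{ij}=a_{ij}-b_{ij}$. We write $a(F)$ and $b(F)$ for the total costs of an edge set $F$.

### 2.1 Tree Formulation

A *design* consists of a spanning tree $T$ and a subtree $T_1$ of $T$ containing all primary nodes. Its cost is $a(T_1)+b(T\setminus T_1)$. Let $Z^*$ be the least cost of a design.

### 2.2 Flow-based Relaxations

Replace each edge by two opposite arcs, both having the costs of the edge, and call the arc set $A$. Let $K=N\setminus\{1\}$, and let $P$ be the set of primary nodes in $K$. Both relaxations of BMM contain, for each $k\in K$, a nonnegative unit flow $f^k$ on $A$ from node 1 to node $k$. The *enhanced undirected* relaxation is

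**[LEUF]** minimize $\sum_{\{i,j\}\in E}(a_{ij}u_{ij}+b_{ij}v_{ij})$ subject to $0\le u,v\le1$ and, on every edge,
$$f^k_{ij}+f^h_{ji}\le u_{ij}\quad(k,h\in P),\qquad f^k_{ij}+f^h_{ji}\le u_{ij}+v_{ij}\quad(k,h\in K).\tag{2.1}$$

The *directed* relaxation is

**[LDF]** minimize $\sum_{(i,j)\in A}(a_{ij}x_{ij}+b_{ij}y_{ij})$ subject to $0\le x,y\le1$ and, on every arc,
$$f^k_{ij}\le x_{ij}\quad(k\in P),\qquad f^k_{ij}\le x_{ij}+y_{ij}\quad(k\in K).\tag{2.2}$$

BMM omit the second inequality in (2.1) and (2.2) when only primary commodities occur in it. In that case it follows from the first, so the feasible regions are the same.

## 3. LP-Equivalence of the Two Flow Models

A *cut* is a nonempty set $Q\subseteq K$. It is *primary* if it meets $P$. For a vector $c\ge0$ on the arcs, let $c[Q]$ be the sum of $c$ over the arcs entering $Q$. We use the max-flow min-cut theorem (Ford and Fulkerson [1956]) in the following form: a unit flow $f\le c$ from node 1 to node $k$ exists if and only if $c[Q]\ge1$ for every cut $Q$ containing $k$.

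Consider the linear program

**[CUT]** minimize $\sum_{(i,j)\in A}(e_{ij}x_{ij}+b_{ij}z_{ij})$ subject to $0\le x\le z$ and
$$x[Q]\ge1\ \text{ for all primary cuts }Q,\qquad z[Q]\ge1\ \text{ for all cuts }Q.$$

**Theorem 1:** *If $a\ge b\ge0$, then [LEUF] and [LDF] have the same optimal value.*

**Proof:** We show that both have the value of [CUT].

Take a feasible solution of either flow model. As in BMM, put
$$x_{ij}=\max_{k\in P}f^k_{ij},\qquad z_{ij}=\max_{k\in K}f^k_{ij},$$
where an empty maximum is 0. This pair is feasible in [CUT]. For [LEUF], the inequalities (2.1) give $x_{ij}+x_{ji}\le u_{ij}$ and $z_{ij}+z_{ji}\le u_{ij}+v_{ij}$. The two arcs of an edge therefore cost at most
$$e_{ij}u_{ij}+b_{ij}(u_{ij}+v_{ij})=a_{ij}u_{ij}+b_{ij}v_{ij}.$$
For [LDF], (2.2) gives the same comparison arc by arc.

In the other direction, the only obstacle is the unit upper bounds. The following claim, proved in the Appendix, removes it.

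**Claim:** *[CUT] has an optimal solution with $z_{ij}+z_{ji}\le1$ on every edge.*

For this solution, the max-flow min-cut theorem supplies unit flows $f^k\le x$ for $k\in P$, and $f^k\le z$ for $k\in K\setminus P$. Set
$$y=z-x,\qquad u_{ij}=x_{ij}+x_{ji},\qquad v_{ij}=y_{ij}+y_{ji}.$$
All these values lie in $[0,1]$, and (2.1) and (2.2) hold. Both resulting solutions cost the same as $(x,z)$. ♦

## 4. Worst-case Analysis of the Composite Heuristic

### 4.1 The Two Heuristics and their Upper Bounds

Fix an optimal design $(T,T_1)$, and put
$$\alpha=a(T_1),\qquad\beta=b(T).$$
Since $a\ge b\ge0$, both $\alpha$ and $\beta$ are at most $Z^*$.

The *Minimum Spanning Tree (MST) heuristic* places primary facilities on every edge of a spanning tree of least primary cost. Since $T$ is a spanning tree,
$$Z_{MST}\le a(T).\tag{4.1}$$

The *Approximate Steiner Tree (AST) heuristic* places primary facilities on a tree that contains all primary nodes and whose primary cost is within a factor $\rho\ge1$ of the least possible. It then contracts this tree and places secondary facilities on a spanning tree of least secondary cost in the contracted graph. The first step costs at most $\rho\alpha$, since $T_1$ contains all primary nodes. The second costs at most $\beta$, since $T$ remains connected and spanning after contraction. Thus
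$$Z_{AST}\le\rho\alpha+\beta.\tag{4.2}$$

The *composite heuristic* has cost $\hat Z=\min\{Z_{MST},Z_{AST}\}$.

### 4.2 TLND with Proportional Costs

#### 4.2.1 Worst-case performance ratio

**Theorem 2:** *Suppose that $a_{ij}=r\,b_{ij}$ on all edges, for some $r\ge1$. Then*
$$\hat Z\le\frac{4}{4-\rho}\,Z^*\quad\text{if }\rho<2,\qquad\qquad \hat Z\le\rho\,Z^*\quad\text{if }\rho\ge2.$$

**Proof:** The case $\hat Z=0$ is trivial, so choose the unit of cost to make $\hat Z=1$. Then $\beta\le Z^*\le1$. The bounds (4.1) and (4.2) give $1\le r\beta$ and $1\le\rho\alpha+\beta$, that is,
$$1-1/r\ \ge\ 1-\beta\qquad\text{and}\qquad\rho\alpha\ \ge\ 1-\beta.$$
Since $1-\beta\ge0$, we may multiply these inequalities. The optimal design costs $Z^*=\beta+(1-1/r)\alpha$, so
$$\rho Z^*\ \ge\ \rho\beta+(1-\beta)^2\ =\ 1+(\rho-2)\beta+\beta^2.$$
If $\rho\ge2$, the right-hand side is at least 1. If $\rho<2$, write it as $(\beta-1+\rho/2)^2+\rho(4-\rho)/4$ to obtain $Z^*\ge(4-\rho)/4$. ♦

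An exact Steiner tree subroutine ($\rho=1$) gives the ratio 4/3.

The finer bound of BMM for a fixed $r$, their inequality (4.1), also follows. Using only the second inequality in the proof gives $Z^*\ge\beta+(1-1/r)(1-\beta)/\rho$. The coefficient of $\beta$ here is nonnegative, and $\beta\ge1/r$. In the original units, therefore,
$$Z^*\ \ge\ \Big[\frac1r+\frac1\rho\Big(1-\frac1r\Big)^2\Big]\hat Z.\tag{4.3}$$

#### 4.2.2 Worst-case examples

BMM give separate examples for $\rho=1$ and $\rho=2$. The following adaptation of their hub-and-spoke network covers every $\rho\ge1$ and $r>1$.

Let $t=(1-1/r)/\rho$, and choose integers $p,q\ge2$. The network has three parts, with the following primary costs. Secondary costs are $1/r$ times as large.

1. A hub has $p$ *spokes*, each a path of $q$ edges costing $t/(pq)$ apiece. The $p$ tips are the only primary nodes.
2. A pendant edge at the hub costs $1-t$.
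3. The *rim* is a path through the tips, with $p-1$ edges costing $\rho t/(p-1)$ apiece.

Each rim edge costs more than a whole spoke. The spokes and the pendant edge therefore form the minimum spanning tree, and $Z_{MST}=1$.

A Steiner tree with no secondary leaves is either the rim or a union of $p$ pieces, each a whole spoke or a rim edge. In both cases it costs at least $t$. A subroutine with ratio $\rho$ may thus return the rim, which costs $\rho t=1-1/r$. The secondary completion then uses the pendant edge and all but $p-1$ of the spoke edges, so
$$Z_{AST}=1-\frac1r+\frac1r\Big(1-\frac{(p-1)t}{pq}\Big)\ \ge\ 1-\frac1q.$$

On the other hand, primary spokes and a secondary pendant edge form a design of cost
$$t+\frac{1-t}{r}=\frac1r+\frac1\rho\Big(1-\frac1r\Big)^2.$$
Hence (4.3) is tight as $q\to\infty$. For $\rho<2$, the last expression equals $1-\rho/4$ at $r=2/(2-\rho)$. For $\rho\ge2$, it tends to $1/\rho$ as $r\to\infty$. Neither constant in Theorem 2 can therefore be lowered if only the ratio $\rho$ of the subroutine is known.

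With ties resolved in favor of the rim, the family also covers the two specific subroutines of BMM. For $p=2$ and $\rho=1$, the rim is a shortest path between the primary nodes, and $r=2$ gives the limiting ratio 4/3. If the network is built with $\rho=2-2/p$, any two tips are at distance $2t/p$. The rim is then a minimum spanning tree on the primary nodes, and the ratio tends to 2 as $p,q,r\to\infty$.

### 4.3 TLND with Nonproportional Costs

For completeness we record the general bound. Its proof is essentially that of BMM.

**Theorem 3:** *For arbitrary costs $a\ge b\ge0$, we have $Z_{AST}\le(\rho+1)Z^*$.*

**Proof:** Substitute $\alpha\le Z^*$ and $\beta\le Z^*$ in (4.2). ♦

## 5. Conclusion

With proportional costs, the price of upgrading the optimal tree is a product of two factors, and each heuristic bounds one of them. This observation reduces the main theorem of BMM to one multiplication and one completed square, for all $r\ge1$ and $\rho\ge1$. Their linear programming equivalence reduces to one inequality for the union of two tight cuts. We have not revisited their examples for reverse heuristics or for nonproportional costs.

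## Appendix: Proof of the Claim in Section 3

Combining tight cuts of a minimal solution is a standard technique. For Steiner trees, the closest work is that of Goemans and Myung [1993], who relate the directed and undirected relaxations and, as we recall, also argue from minimal solutions. The additional point for two levels is that the two tight cuts may belong to different capacity vectors.

Since $G$ is connected and $e,b\ge0$, [CUT] has an optimal solution. Among the optimal solutions, choose $(x,z)$ with the least sum of coordinates.

Suppose that $z_{ij}>0$. Then [CUT] has a constraint $c[Q]\ge1$, with $c$ standing for $x$ or $z$, such that
$$(i,j)\text{ enters }Q,\qquad c[Q]=1,\qquad c_{ij}=z_{ij}.$$
Otherwise we could lower $z_{ij}$ slightly, together with $x_{ij}$ if the two are equal. This would preserve feasibility and optimality while reducing the sum of coordinates. In particular $z_{ij}\le1$, which proves the claim on edges where one of $z_{ij},z_{ji}$ is zero.

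If both are positive, take such a pair $(c,Q)$ for $(i,j)$ and such a pair $(d,R)$ for $(j,i)$. Exchanging $i$ and $j$ if necessary, we may assume that the first constraint is on $x$, or that both are on $z$. In either case $c\le d$, and $c[Q\cup R]\ge1$ is a constraint of [CUT].

Every arc entering $Q\cup R$ enters $Q$ or $R$. Neither $(i,j)$ nor $(j,i)$ enters $Q\cup R$, because $j\in Q$ and $i\in R$. Therefore
$$1\le c[Q\cup R]\le\big(c[Q]-c_{ij}\big)+\big(d[R]-d_{ji}\big)=2-z_{ij}-z_{ji}.\qquad ♦$$
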